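# Optimal Trade-offs Between Privacy, Robustness, and Communication in High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning with differential privacy (DP) against the federator, Byzantine clients, and compression in both directions. Xia, Jahani-Nezhad and Bitar stated a guarantee for this setting whose error floor grows with the model dimension $d$ and whose noise term grows with the condition number $L/\mu$. We show that its convergence part is incorrect, and we give a polynomial-time scheme, SplitJL, that removes both factors when $d\ge n\sqrt{L/\mu}$, where $n$ is the number of clients. Its noise term is then $L/\mu$ times smaller than in the best bounds we know of, even for uncompressed communication. The main idea is to aggregate separately in the span of the clients' accumulated residuals. For strongly convex losses and a stated range of parameters, lower bounds for all interactive protocols show that the error is minimax optimal, up to a logarithmic factor in the number of uploaded bits. In that range the costs of privacy, robustness and communication add.

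**Index Terms:** federated learning, Byzantine robustness, differential privacy, communication complexity, minimax rates

## I. Introduction

A federated learning (FL) system must *(a)* protect the clients' records from the federator, *(b)* tolerate malicious clients, and *(c)* use messages much shorter than the model. We ask how much accuracy is lost when all three are required.

For privacy with robustness, Allouah et al. [2] introduced aggregation rules whose error depends on the top eigenvalue of the honest covariance. An efficient such rule appears in [3]. For strongly convex losses, both works multiply the privacy noise by $L/\mu$. Later work weakens the assumptions [4] or treats user-level privacy with a trusted federator [5].

Robustness with compression is studied without privacy in [6]–[8], and with Johnson–Lindenstrauss (JL) transforms and a trusted reference gradient in [9]. Privacy with compression is studied without malicious clients in [10]–[12]. Attacks on one-round estimation with private or short messages are analyzed in [13], [14].

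Xia, Jahani-Nezhad and Bitar [1] address all three requirements. Their scheme RobAJoL aggregates noisy momenta after multiplying them by a common JL matrix. Their convergence proof uses a property that no dimension-reducing matrix has, and its conclusion fails (Observation 1).

We prove a replacement for their main theorem (Theorem 1). The table compares the leading terms for strongly convex losses, full batches and $d\ge n\sqrt{L/\mu}$. Here $b$ clients are malicious, $T$ is the number of rounds, $\sigma$ is the DP noise scale, $C$ is the clipping norm, and $G_{\rm cov}$ measures heterogeneity.

| | Error floor | Noise term | Uplink per round |
|---|---|---|---|
| [1], as claimed | $d\cdot\frac{bG_{\rm cov}^2}{n\mu}$ | $\frac L\mu\cdot\frac{d\sigma^2}{n\mu T}$ | $k$ reals |
| [2]; [3] under local DP | $\frac{bG_{\rm cov}^2}{n\mu}$ | $\frac L\mu\cdot\frac{d\sigma^2}{n\mu T}$ | $d$ reals |
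| Theorem 1 | $\frac{bG_{\rm cov}^2}{n\mu}$ | $\frac{d\sigma^2}{n\mu T}$ | $O(C^2/\sigma^2)$ plus logarithmically many bits |

Theorem 1 also covers shorter messages, a compressed downlink, every dimension, and non-convex losses. Corollary 1 gives the minimax rate.

The new ingredient is *split aggregation*. The federator does not know its accumulated aggregation error, but it knows a subspace of dimension at most $n+1$ that contains it. Inside this subspace there is little noise, so aggregation is accurate. Outside it, each new error is orthogonal to the accumulated one, so the errors add in squares even though an adversary chooses them.

Several other ingredients are borrowed. Alistarh, Allen-Zhu and Li [15] track accumulated gradients to expel clients when data are identically distributed, and we use their decomposition of the regret. Projecting before adding noise follows [11], and assigning random directions to clients appears in [13]. The optimizer is linear coupling [16] with restarts [17]; see [18], [19] for acceleration in non-private robust learning. Lemma 1 is a variant, in expectation and for unequal variances, of the stability theorem of [20]. We prove it by the barrier method of [21], which [22] used for a similar purpose. The lower bounds adapt standard arguments [2], [23]–[25].

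## II. System Model and Preliminaries

**Notation.** For vectors $(z_i)$ and an index set $S$, let $\bar z_S$ be their mean and $\lambda_S(z)$ the largest eigenvalue of their empirical covariance. Let $\mathrm{Clip}(v;C)$ be the projection of $v$ onto the Euclidean ball of radius $C$.

### A. Problem Formulation

Client $i\in[n]$ holds a dataset $\mathcal D_i$ of $\rho$ records and has loss $\mathcal L_i(w)=\frac1\rho\sum_{x\in\mathcal D_i}\ell(w;x)$, for $w\in\mathbb R^d$. A fixed unknown set $\mathcal H$ of $h=n-b$ clients is honest, where $1\le b\le(\frac12-\gamma)n$ and $\gamma>0$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\gamma$.

The objective is $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$. Put $F=\mathcal L_{\mathcal H}-\inf\mathcal L_{\mathcal H}$, and let $\mathcal L_0>0$ bound $F$ at the initial model. The loss may include a public differentiable regularizer $r$, possibly zero.

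In each round the clients upload, and then the federator broadcasts. The federator shares fresh random bits with each client, and these are not counted as communication. Malicious clients may use all datasets and all randomness generated up to and including the current round.

### B. Preliminaries

*1) Robustness.* We use the criterion of [2].

**Definition 1.** A rule $\mathrm{Agg}$ is *spectrally $(f,\kappa)$-robust* if, for all inputs and all $S\subseteq[n]$ of size $n-f$,
$$\|\mathrm{Agg}(z_1,\dots,z_n)-\bar z_S\|^2\le\kappa\,\lambda_S(z).$$

For every $f<n/2$, the polynomial-time rule CAF has this property with $\kappa=\frac{6f}{n-f}(1+\frac f{n-2f})^2$ [3]. We set $q=\lfloor\gamma b\rfloor$ and use any spectrally $(b+q,\kappa)$-robust rule with $\kappa\lesssim b/n$, such as CAF.

*2) Differential privacy.* Adjacent datasets differ in one record. Privacy must hold for the joint view of all parties who access $\mathcal D_i$ only through client $i$'s messages. This view includes the shared randomness.

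**Definition 2** ([23]). A protocol is *$\epsilon$-zCDP* if, for all $\alpha>1$, the Rényi divergence of order $\alpha$ between the views on adjacent datasets is at most $\alpha\epsilon$.

This implies $(\epsilon+2\sqrt{\epsilon\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$. For datasets differing in $j$ records, it bounds the Kullback–Leibler divergence by $j^2\epsilon$ [23].

## III. The Proposed Framework: Split Aggregation

A *step* has a query point $\theta$, a length $\tau$, and an orthogonal projector $P$, all fixed before it starts.

- **Encoding.** In each of $\tau$ rounds, every client samples a minibatch of size $\varrho$ without replacement and uploads a private $k$-dimensional message.
- **Decompression.** From these messages the federator forms an estimate $z_i$ of $\nabla\mathcal L_i(\theta)-\nabla r(\theta)$.
- **Split aggregation.** The federator obtains $u$ by rounding
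$$P\,\mathrm{Agg}(Pz_1,\dots,Pz_n)+(I-P)\,\mathrm{Agg}(z_1,\dots,z_n).\tag{1}$$
- **Broadcast.** It sends $k'$ coordinates of $u$ per round. All parties then compute $g=u+\nabla r(\theta)$.

A step takes $\tau+\lceil d/k'\rceil$ rounds. For strongly convex losses, steps are grouped into phases. Let $L$ be the smoothness constant, $\eta_j=\frac j{8L}$, and $S_j=\sum_{l\le j}\eta_l=\frac{j(j+1)}{16L}$.

> **Algorithm 1: one phase.** Given $w_0,N,\tau$, set $v_0=w_0$ and $m_1=\dots=m_n=0$. For $j=1,\dots,N$:
>
> 1. Set $\theta_j=(S_{j-1}w_{j-1}+\eta_jv_{j-1})/S_j$.
> 2. The federator computes the projector $P_j$ onto $\mathrm{span}\{v_{j-1}-v_0,m_1,\dots,m_n\}$.
> 3. Run a step with $(\theta_j,\tau,P_j)$, obtaining $z_{i,j}$, $u_j$ and $g_j$.
> 4. Set $w_j=\theta_j-g_j/L$ and $v_j=v_{j-1}-\eta_jg_j$.
> 5. The federator updates $m_i\leftarrow m_i+\eta_j(u_j-z_{i,j})$ for all $i$.
>
> Return $w_N$.

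The projectors are never transmitted. Let $a_j=u_j-\bar z_{\mathcal H,j}$ be the aggregation error.

**Proposition 1.** Fix any $w^\star$ and put $D_j=\|v_j-w^\star\|$. In every execution and for every $J\le N$,
$$\Big|\sum_{j\le J}\eta_j\langle a_j,v_{j-1}-w^\star\rangle\Big|\le\sum_{j\le J}\eta_j\|P_ja_j\|(D_{j-1}+2D_0)+D_0\Big(\sum_{j\le J}\eta_j^2\|a_j\|^2\Big)^{1/2}.$$

*Proof.* Let $A_j=\sum_{l\le j}\eta_la_l$. Just before step $j$ we have $A_{j-1}=\frac1h\sum_{i\in\mathcal H}m_i$, which lies in the range of $P_j$. By Pythagoras,
$$\|A_j\|^2\le(\|A_{j-1}\|+\eta_j\|P_ja_j\|)^2+\eta_j^2\|a_j\|^2.$$
Since $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x\ge0$, induction gives
$$\|A_J\|\le\sum_{j\le J}\eta_j\|P_ja_j\|+\Big(\sum_{j\le J}\eta_j^2\|a_j\|^2\Big)^{1/2}.$$
The vector $v_{j-1}-v_0$ also lies in the range of $P_j$. So the sum in the statement equals
$$\sum_{j\le J}\eta_j\langle P_ja_j,v_{j-1}-v_0\rangle+\langle A_J,v_0-w^\star\rangle.$$
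Apply Cauchy–Schwarz and $\|v_{j-1}-v_0\|\le D_{j-1}+D_0$. ∎

## IV. SplitJL: an Instantiation of Split Aggregation

### A. Johnson–Lindenstrauss Compression

Lemma 1 of [1] asserts that $\|R^\top Rv-v\|\le\epsilon_{\rm JL}\|v\|$ for all $v$, where $R\in\mathbb R^{k\times d}$, $k<d$ and $\epsilon_{\rm JL}<1$. This fails on the kernel of $R$, and the failure affects the conclusion.

**Observation 1.** For any distribution of $R$, there is an instance satisfying the assumptions of [1, Theorem 1], with $G_{\rm cov}=0$, on which, with probability at least $1-2k/d$, every iterate of RobAJoL has $\|\nabla\mathcal L_{\mathcal H}\|^2\ge1/3$. The non-convex bound claimed there tends to zero as $T\to\infty$.

*Proof.* Starting from zero, all iterates lie in the row space of $R$. The projector $P_R$ onto this space has trace at most $k$, so some basis vector $e$ has $\mathbb E\|P_Re\|^2\le k/d$. Give each client equally many records with the two losses $\sqrt{1+\|w-e\|^2}\pm\langle e,w-e\rangle$. The gradients have norm at most 2 and variance 1, and $\mathcal L_{\mathcal H}$ is 1-smooth.

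By Markov's inequality, with the stated probability all iterates satisfy $\|w-e\|^2\ge1-\|P_Re\|^2\ge1/2$. Finally, $\|\nabla\mathcal L_{\mathcal H}(w)\|^2=\|w-e\|^2/(1+\|w-e\|^2)$. ∎

SplitJL instead uses a fresh matrix $R_{i,t}\in\mathbb R^{k\times d}$ for every client and round, with independent uniform entries in $\{\pm1/\sqrt k\}$. For a minibatch $\tilde{\mathcal D}$, the client computes
$$\tilde y_{i,t}=\frac1\varrho\sum_{x\in\tilde{\mathcal D}}\mathrm{Clip}\big(R_{i,t}(\nabla\ell(\theta;x)-\nabla r(\theta));2C\big)+\mathcal N(0,4\sigma^2I_k).\tag{2}$$
It uploads
$$y_{i,t}=\mathrm{Round}\big(\mathrm{Clip}(\tilde y_{i,t};2C+4\sigma\sqrt k)\big),$$
where $\mathrm{Round}$ moves each coordinate, independently and without bias, to an adjacent multiple of $\sigma$. Messages are indices into the set
$$\mathcal Y=\{y\in\sigma\mathbb Z^k:\|y\|\le2C+5\sigma\sqrt k\},$$
and an invalid message is read as zero. The federator computes
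$$c=\mathrm{Clip}(-\nabla r(\theta);C),\qquad z_i=c+\frac1\tau\sum_{t=1}^\tau R_{i,t}^\top(y_{i,t}-R_{i,t}c).$$
It rounds each coordinate of (1) to the nearest multiple of $\sigma/\sqrt{ndT}$. Throughout, $\sigma>0$, $1\le k'\le d$, and
$$k\ge4\Lambda,\qquad\text{where }\Lambda=\ln\big(10\,ndT\varrho\,(1+C/\sigma)\big).\tag{3}$$

### B. Robust Averaging and Compatibility of JL

The compression errors of different clients can have very different variances. The next lemma depends only on their sum.

**Lemma 1.** Let $(e_i)_{i\in\mathcal H}$ be independent random vectors in a fixed subspace of dimension at most $p$, with $\mathbb Ee_ie_i^\top\preceq s_i^2I$. Put $V=\sum_is_i^2$. Suppose $z_i=z_i'+e_i$ for $i\in\mathcal H$. The $z_i'$ and the malicious inputs may depend arbitrarily on all the $e_i$. Then
$$\mathbb E\|\mathrm{Agg}(z)-\bar z_{\mathcal H}\|^2\lesssim\frac bn\,\mathbb E\lambda_{\mathcal H}(z')+\frac{(p+b)V}{n^2}.$$

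The proof is in Appendix A.

**Assumption 1.** For all $w$ and all honest clients:

1. Every record satisfies $\|\nabla\ell(w;x)-\nabla r(w)\|\le C$.
2. The minibatch gradient has total variance at most $\sigma_b^2$.
3. The covariance of $(\nabla\mathcal L_i(w))_{i\in\mathcal H}$ has top eigenvalue at most $G_{\rm cov}^2$ and trace at most $G^2$.

Without loss of generality, $\sigma_b\le C$ and
$$G_{\rm cov}^2\le G^2\le\min\{C^2,\ \min(n,d)\,G_{\rm cov}^2\}.\tag{4}$$
The setting of [1] is the case $r=0$. We allow a regularizer because a strongly convex function on $\mathbb R^d$ cannot have bounded gradients.

**Proposition 2.** Under Assumption 1, condition on the history before a step with $\tau\le T$ and $\operatorname{rank}P\le p\le d$. Put $\Delta=\min\{\|\nabla\mathcal L_{\mathcal H}(\theta)\|,2C\}$ and
$$\mathcal E(p)=\frac bn\Big(G_{\rm cov}^2+\frac{\sigma_b^2}\tau\Big)+\frac{p+b}{n\tau}\Big(\sigma^2+\frac{G^2+\sigma_b^2+\Delta^2}k\Big).$$
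Then $g-\nabla\mathcal L_{\mathcal H}(\theta)=a+\xi+\delta$, where $a=u-\bar z_{\mathcal H}$, $\mathbb E\xi=0$, and
$$\mathbb E\|a\|^2+\mathbb E\|\xi\|^2\lesssim\mathcal E(d),\qquad\mathbb E\|Pa\|^2+\mathbb E\|\delta\|^2\lesssim\mathcal E(p).$$

The proof is in Appendix B.

### C. Privacy

Fix the matrices and the history. Then $\tilde y_{i,t}/2$ is a minibatch average of per-record vectors of norm at most $C$, plus $\mathcal N(0,\sigma^2I_k)$. This is the minibatch Gaussian mechanism, with the parameters that [1] uses when $\sigma_{\rm DP}=\sigma$. Everything else is post-processing. The sensitivity is $2C/\varrho$, so one upload is $\frac{2C^2}{\varrho^2\sigma^2}$-zCDP, and these parameters add under composition [23].

### D. Theoretical Guarantees

For $Q\ge1$ and a sufficiently large constant $c_0=c_0(\gamma)$, define
$$d_Q=d+Q\,(\min(n,d)+b),\qquad\tau_Q=\Big\lceil\frac d{k'}\Big\rceil+\Big\lceil\frac{c_0d_Q}{nk}\Big\rceil,$$
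$$\bar\sigma_Q^2=\frac{d_Q}n\Big(\sigma^2+\frac{G^2+\sigma_b^2}k\Big)+Q\,\frac bn\,\sigma_b^2.$$

**Theorem 1.** Suppose Assumption 1 and (3) hold and $\mathcal L_{\mathcal H}$ is $L$-smooth. With the schedules of Appendix C, SplitJL uses at most $T$ rounds and gives the federator and all honest clients a model $\hat w$ with the following properties.

1. **Differential privacy.** Every dimension-independent DP or Rényi DP guarantee for $T$ adaptive rounds of the minibatch Gaussian mechanism with parameters $(C,\sigma,\varrho,\rho)$ holds for SplitJL. This includes the guarantee used in [1, Theorem 1]. In particular, SplitJL is $\frac{2TC^2}{\varrho^2\sigma^2}$-zCDP.

2. **Convergence.** If $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex and $Q=\sqrt{L/\mu}$, then
$$\mathbb EF(\hat w)\lesssim\frac{bG_{\rm cov}^2}{n\mu}+\frac{\bar\sigma_Q^2}{\mu T}+\mathcal L_0\exp\Big(-\frac T{50\,Q\,\tau_Q}\Big).\tag{5}$$
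Without convexity,
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat w)\|^2\lesssim\frac bnG_{\rm cov}^2+\bar\sigma_1\sqrt{\frac{L\mathcal L_0}T}+\frac{\tau_1L\mathcal L_0}T.\tag{6}$$
Both bounds also hold with $\tau_Q=\lceil d/k'\rceil$ if $G$ is replaced by $C$ in $\bar\sigma_Q$.

3. **Communication efficiency.** In each round, each client uploads $O\big(k\log(2+\frac C{\sigma\sqrt k})\big)$ bits and the federator broadcasts $O(k'(\Lambda+\log k))$ bits.

The proof is in Appendix C. The individual losses $\mathcal L_i$ need not be convex or smooth.

**Remark 1.** Take $k\ge C^2/\sigma^2$. Then an upload has $O(k)$ bits, and the noise term of (5) is of order
$$\frac{d_Q\sigma^2+Qb\sigma_b^2}{n\mu T},\qquad\text{compared with}\qquad Q^2\cdot\frac{(d+b)\sigma^2+b\sigma_b^2}{n\mu T}$$
in [1]–[3]. The gain is at least of order $\sqrt{L/\mu}$ in every dimension. For the privacy noise it is of order $L/\mu$ once $d\ge nQ$. The transient terms contain a slowdown $\tau_Q$ that is absent from the claim in [1]. Theorem 2(4) shows that some slowdown is unavoidable.

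## V. Lower Bounds and Minimax Optimality

Let $\mathcal F$ be the class of instances satisfying parts 1 and 3 of Assumption 1, with $\mathcal L_{\mathcal H}$ being $L$-smooth and $\mu$-strongly convex and $\mathcal L_0\le C^2/\mu$. The parameters obey (4), and $G>0$. A *$B$-bit protocol* is any interactive protocol with predetermined message lengths in which each client uploads at most $B$ bits in total. Its *risk* is the supremum of $\mathbb EF(\hat w)$ over $\mathcal F$ and all attacks.

**Theorem 2.** The risk of every $B$-bit protocol is at least a constant times $1/\mu$ times each of the following:

1. $\min\{\frac bnG_{\rm cov}^2,\ \frac{b^2}{n^2}C^2\}$;
2. $C^2\min\{1,\frac d{n\rho^2\epsilon}\}$, if the protocol is $\epsilon$-zCDP and $n\epsilon\le d$;
3. $\frac{dG^2}{nB}$, if $d/n\le B\le d/600$;
4. $C^24^{-nB/d}$, and also $G^24^{-B'/d}$ if every honest client must output $\hat w$ after receiving $B'$ bits.

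The proof is in Appendix D.

**Corollary 1.** Let $Q=\sqrt{L/\mu}$. Suppose that $\epsilon\le1$, that $nQ\le d\le n\rho^2\epsilon$, and that
$$B\ge c_1Q\ln(2\rho)\big(d/n+\ln(d\rho)\big)$$
for a sufficiently large $c_1=c_1(\gamma)$. Suppose also that either $b\ge\gamma n$, or both $G_{\rm cov}^2\le bC^2/n$ and $B\le d/600$. Define
$$\nu(B)=\frac1\mu\left(\frac bnG_{\rm cov}^2+\frac{dC^2}{n\rho^2\epsilon}+\frac{dG^2}{nB}\right).$$
Every $\epsilon$-zCDP $B$-bit protocol has risk $\gtrsim\nu(B)$. SplitJL attains risk $\lesssim\nu(B)$ under $\epsilon$-zCDP, with $O(B\log(2+C/G))$ uploaded bits per client and $O(Q\log(2\rho))$ rounds.

*Proof.* The lower bound is the maximum of parts 1–3 of Theorem 2. If $b\ge\gamma n$ and $B>d/600$, then (4) shows that the third term of $\nu$ is dominated by the first.

For the upper bound, use full batches, so that $\sigma_b=0$. For a large constant $c_2$, set
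$$T=\lceil c_2Q\ln(2\rho)\rceil,\quad k=\lfloor B/T\rfloor,\quad k'=d,\quad\sigma^2=\frac{2TC^2}{\rho^2\epsilon}+\frac{G^2}k.$$
Then $C/\sigma\le\rho$, so $\Lambda=O(\log(d\rho))$. The hypothesis on $B$ gives (3) and $k\ge d/n$. Since $d_Q\le3d$, we have $\tau_Q=O(1)$. For large $c_2$, the last term of (5) is at most $C^2/(\mu\rho^2)\le\nu(B)$, and the other terms are $O(\nu(B))$. The bit count follows from $\sigma\sqrt k\ge G$. ∎

## VI. Conclusion

Split aggregation with independent JL matrices removes the dimension from the error floor and, in high dimension, the condition number from the cost of privacy and compression. Unlike RobAJoL, it requires a spectral aggregation rule and $O(nd)$ stored numbers at the federator. We have not determined the optimal strongly convex rate outside the range of Corollary 1, and we do not claim that (6) is optimal.

## Appendix

### A. Proof of Lemma 1

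With $U$ ranging over the subsets of $\mathcal H$ of size $q$, define
$$Y=\min_U\lambda_{\max}\Big(\sum_{i\in\mathcal H\setminus U}e_ie_i^\top\Big),\qquad Z=\max_U\Big\|\sum_{i\in U}e_i\Big\|.$$
To bound these quantities, regard the $e_i$ as vectors in $\mathbb R^p$ and label $\mathcal H=[h]$. Assume $V>0$, since otherwise $Y=Z=0$.

*(i) We show $\mathbb EY\le3V+12pV/(q+1)$.* Fix $t>0$, and set $t_0=t$ and $M_0=0$. For $i=1,\dots,h$, let
$$t_i=t_{i-1}+2s_i^2,\qquad W_i=(t_iI-M_{i-1})^{-1}.$$
If $e_i^\top W_ie_i\le1/2$, set $M_i=M_{i-1}+e_ie_i^\top$. Otherwise discard $i$ and set $M_i=M_{i-1}$. Inductively, $M_i\prec t_iI$.

Let $\Phi_i=\operatorname{tr}(t_iI-M_i)^{-1}$. The Sherman–Morrison formula gives $\Phi_i\le\operatorname{tr}W_i+2e_i^\top W_i^2e_i$. Therefore
$$\mathbb E[\Phi_i\mid e_1,\dots,e_{i-1}]\le\operatorname{tr}W_i+2s_i^2\operatorname{tr}W_i^2\le\Phi_{i-1}.$$
The last step applies $\frac1{x+y}+\frac y{(x+y)^2}\le\frac1x$ to each eigenvalue, with $y=2s_i^2$. Hence $\mathbb E\operatorname{tr}W_i\le\Phi_0=p/t$.

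The matrix $W_i'=W_i-I/t_i$ is positive semidefinite and independent of $e_i$, and
$$\mathbb E\operatorname{tr}W_i'\le\frac pt-\frac p{t+2V}\le\frac{2pV}{t^2}.$$
Discarding $i$ requires $\|e_i\|^2>t/4$ or $e_i^\top W_i'e_i>1/4$. The second event has probability at most $8ps_i^2V/t^2$. If at most $q$ indices are discarded, then $Y\le t+2V$. By Markov's inequality,
$$\Pr(Y>t+2V)\le\frac1{q+1}\Big(\sum_i\Pr(\|e_i\|^2>t/4)+\frac{8pV^2}{t^2}\Big).$$
Integrating over $t\ge V$ and using $\sum_i\mathbb E\|e_i\|^2\le pV$ proves (i).

*(ii) We show $\mathbb EZ^2\le(2q+32p)V$.* Assume $q\ge1$, since otherwise $Z=0$. Put $t=\sqrt{V/(4q)}$ and $\varphi(x)=(x-t)_+\le x^2/(4t)$. Then
$$Z\le qt+\sup_{\|v\|=1}\sum_i\varphi(\langle v,e_i\rangle)\le\sqrt{qV}+Z',$$
where
$$Z'=\sup_{\|v\|=1}\Big|\sum_i\big(\varphi(\langle v,e_i\rangle)-\mathbb E\varphi(\langle v,e_i\rangle)\big)\Big|.$$
The function $\varphi$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in the $L^2$ norm. With independent random signs $\varepsilon_i$, they give
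$$\mathbb EZ'^2\le16\,\mathbb E\Big\|\sum_i\varepsilon_ie_i\Big\|^2\le16pV.$$

*(iii) Conclusion.* Let $U$ attain $Y$, and put $S=\mathcal H\setminus U$ and $\lambda=\lambda_{\mathcal H}(z')$. Then $|S|=n-b-q>n/2$, and Definition 1 gives
$$\|\mathrm{Agg}(z)-\bar z_S\|^2\le\frac{2\kappa(h\lambda+Y)}{|S|}.$$
The vector $q\bar e_{\mathcal H}$ is an average of sums over $q$-subsets, so its norm is at most $Z$. Hence
$$|S|\,\|\bar z_S-\bar z_{\mathcal H}\|=\Big\|\sum_{i\in U}(z_i-\bar z_{\mathcal H})\Big\|\le\sqrt{qh\lambda}+2Z.$$
Combine these two bounds with (i), (ii), $\kappa\lesssim b/n$, $q\le b$ and $q+1\ge\gamma b$. ∎

### B. Proof of Proposition 2

For honest $i$, let $\psi_i=\nabla\mathcal L_i(\theta)-\nabla r(\theta)$, and let $\psi_{i,t}$ be its minibatch estimate in round $t$.

*(i) Clipping.* Define an ideal message $y^0_{i,t}$ by omitting both clipping operations and replacing the Gaussian noise by zero when its norm exceeds $4\sigma\sqrt k$. Use the same rounding randomness as for $y_{i,t}$.

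If $X_1,\dots,X_k$ are independent and satisfy $\mathbb Ee^{sX_l}\le e^{s^2/2}$ for all $s$, then $\mathbb Ee^{3X_l^2/8}\le2$. Hence
$$\Pr\Big(\sum_lX_l^2>4k\Big)\le2^ke^{-3k/2}\le e^{-0.8k}.$$
Applying this to the $\varrho$ projected gradients and to the noise gives $\Pr(y_{i,t}\ne y^0_{i,t})\le2\varrho e^{-0.8k}$.

Since $\|R_{i,t}\|\le\sqrt d$, we always have $\|R_{i,t}^\top(y_{i,t}-y^0_{i,t})\|\le10d\sqrt k(C+\sigma)$. Put $\delta_i=\frac1\tau\sum_tR_{i,t}^\top(y_{i,t}-y^0_{i,t})$. Using $ke^{-0.2k}\le2$, (3) and $n\ge3$,
$$\mathbb E\|\delta_i\|^2\le400\,d^2\varrho\,(C+\sigma)^2e^{-0.6k}\le\frac{\sigma^2}{nT}.\tag{7}$$

*(ii) Compression noise.* Write $y^0_{i,t}=R_{i,t}\psi_{i,t}+\zeta_{i,t}$. Given the matrix and the minibatch, $\zeta_{i,t}$ has mean zero and covariance at most $5\sigma^2I_k$, because the truncated noise is symmetric and the rounding is unbiased. Then $z_i=z_i'+e_i$, where
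$$z_i'=\frac1\tau\sum_t\psi_{i,t}+\delta_i,\qquad e_i=\frac1\tau\sum_t\Big[(R_{i,t}^\top R_{i,t}-I)(\psi_{i,t}-c)+R_{i,t}^\top\zeta_{i,t}\Big].$$
For a vector $\varepsilon$ of independent signs and a unit vector $v$,
$$\operatorname{Var}(\langle\varepsilon,v\rangle\langle\varepsilon,x\rangle)=\|x\|^2+\langle v,x\rangle^2-2\sum_lv_l^2x_l^2\le2\|x\|^2.$$
Also $\mathbb E\|R_{i,t}v\|^2=1$. So, given all minibatches, the $e_i$ are independent and centered, and $\mathbb Ee_ie_i^\top\preceq s_i^2I$ with
$$s_i^2=\frac1{\tau^2}\sum_t\Big(\frac{2\|\psi_{i,t}-c\|^2}k+5\sigma^2\Big).$$
Projection onto the ball is nonexpansive and fixes $\bar\psi_{\mathcal H}$, so $\|\bar\psi_{\mathcal H}-c\|\le\Delta$. Therefore
$$\mathbb EV\le\frac h\tau\Big(5\sigma^2+\frac{2(G^2+\sigma_b^2+\Delta^2)}k\Big).$$
Splitting $z_i'$ into $\psi_i$, the sampling error and $\delta_i$ gives
$$\mathbb E\lambda_{\mathcal H}(z')\le3G_{\rm cov}^2+\frac{3\sigma_b^2}\tau+\frac{3\sigma^2}{nT}.$$

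*(iii) Aggregation.* Conditionally on the minibatches, apply Lemma 1 to $(Pz_i)$ with dimension $p$ and to $(z_i)$ with dimension $d$. Rounding (1) adds squared error at most $\sigma^2/(nT)\le\mathcal E(p)$. This proves the bounds on $Pa$ and $a$.

Finally, put
$$\delta=\bar\delta_{\mathcal H},\qquad\xi=\bar e_{\mathcal H}+\frac1{h\tau}\sum_{i\in\mathcal H}\sum_t(\psi_{i,t}-\psi_i).$$
Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le d\,\mathbb EV/h^2+\sigma_b^2/(h\tau)\lesssim\mathcal E(d)$. The bound on $\delta$ follows from (7). ∎

### C. Proof of Theorem 1

**Privacy.** This follows from Section IV-C, since each client uploads at most $T$ times.

**Convergence: one strongly convex phase.** Let $N=\lceil16Q\rceil$ and $\tau_Q\le\tau\le T$, and condition on the history before the phase. Let $w^\star$ be the minimizer, and write
$$\nabla_j=\nabla\mathcal L_{\mathcal H}(\theta_j),\qquad\omega_j=g_j-\nabla_j,\qquad\Psi_j=S_jF(w_j)+\tfrac12D_j^2.$$
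Smoothness, convexity with the definition of $\theta_j$, and the update of $v_j$ give, respectively,
$$F(w_j)\le F(\theta_j)-\frac{\|\nabla_j\|^2}{2L}+\frac{\|\omega_j\|^2}{2L},\tag{8}$$
$$S_jF(\theta_j)\le S_{j-1}F(w_{j-1})+\eta_j\langle\nabla_j,v_{j-1}-w^\star\rangle,$$
$$\tfrac12D_j^2\le\tfrac12D_{j-1}^2-\eta_j\langle g_j,v_{j-1}-w^\star\rangle+\eta_j^2(\|\nabla_j\|^2+\|\omega_j\|^2).$$
Since $2\eta_j^2\le S_j/(2L)\le4\eta_j^2$, these combine to
$$\Psi_j\le\Psi_{j-1}-\eta_j^2\|\nabla_j\|^2+5\eta_j^2\|\omega_j\|^2-\eta_j\langle\omega_j,v_{j-1}-w^\star\rangle.\tag{9}$$

Let $\Psi^*=\max_{0\le j\le N}\mathbb E\Psi_j$. It is finite because the $u_j$, and hence the iterates, are bounded. By Minkowski's inequality, $\mathbb E(D_{j-1}+2D_0)^2\le18\Psi^*$.

Sum (9) over $j\le J$ and write $\omega_j=a_j+\xi_j+\delta_j$ as in Proposition 2. The inner products with $\xi_j$ have mean zero. Bound those with $a_j$ by Proposition 1, and those with $\delta_j$ by $\|\delta_j\|D_{j-1}$. With $\beta_j=\|P_ja_j\|+\|\delta_j\|$, Young's inequality gives
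$$\eta_j\beta_j(D_{j-1}+2D_0)\le\frac{(D_{j-1}+2D_0)^2}{36N}+9N\eta_j^2\beta_j^2.$$
The last term of Proposition 1 is at most $\frac12D_0^2+\frac12\sum_j\eta_j^2\|a_j\|^2$. We obtain
$$\mathbb E\Psi_J\le D_0^2+\frac{\Psi^*}2+\sum_{j\le J}\eta_j^2\,\mathbb E\Big[5\|\omega_j\|^2+\tfrac12\|a_j\|^2+9N\beta_j^2-\|\nabla_j\|^2\Big].$$

We have $\operatorname{rank}P_j\le p=\min(d,n+1)$. By Proposition 2, the first three terms in the bracket have conditional expectation
$$\lesssim\mathcal E(d)+N\mathcal E(p)\lesssim Q\frac bnG_{\rm cov}^2+\frac{\bar\sigma_Q^2}\tau+\frac{d_Q}{nk\tau}\Delta_j^2.\tag{10}$$
Since $\Delta_j\le\|\nabla_j\|$ and $\tau\ge c_0d_Q/(nk)$, the last term is cancelled by $-\|\nabla_j\|^2$ when $c_0$ is large. Maximizing over $J$ and using $\sum_j\eta_j^2\le N^3/L^2$,
$$\Psi^*\le2D_0^2+O\Big(\frac{N^3}{L^2}\Big)\Big(Q\frac bnG_{\rm cov}^2+\frac{\bar\sigma_Q^2}\tau\Big).$$
Now use $S_N\ge N^2/(16L)$, $D_0^2\le2F(w_0)/\mu$ and $16Q\le N\le17Q$:
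$$\mathbb EF(w_N)\le\frac14F(w_0)+O\Big(\frac{bG_{\rm cov}^2}{n\mu}+\frac{\bar\sigma_Q^2}{\mu N\tau}\Big).\tag{11}$$

**Convergence: the strongly convex schedule.** Run $M=\lfloor T/(4N\tau_Q)\rfloor$ phases, each starting from the output of the previous one. If $M=0$, return the initial model. Phase $m$ uses
$$\tau^{(m)}=\tau_Q+\Big\lfloor\frac{2^{m-M}T}{8N}\Big\rfloor\ge\frac{2^{m-M}T}{8N}.$$
A step takes at most $2\tau^{(m)}$ rounds, so the total is at most $2N\sum_m\tau^{(m)}\le T$. Iterating (11),
$$\mathbb EF(\hat w)\le4^{-M}\mathcal L_0+\sum_{m=1}^M4^{m-M}\,O\Big(\frac{bG_{\rm cov}^2}{n\mu}+\frac{2^{M-m}\bar\sigma_Q^2}{\mu T}\Big).$$
The sums are geometric, and $4^{-M}\le4\exp(-T/(50Q\tau_Q))$. This proves (5).

**Convergence: the non-convex case.** Set
$$\tau=\tau_1+\big\lfloor\bar\sigma_1\sqrt{T/(L\mathcal L_0)}\big\rfloor,\qquad N=\lfloor T/(2\tau)\rfloor.$$
Run $N$ steps with $P=0$, $\theta_j=w_{j-1}$ and $w_j=\theta_j-g_j/L$. Output a uniform element of $w_0,\dots,w_N$, chosen with shared randomness. By Proposition 2 and the choice of $c_0$,
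$$\mathbb E\|\omega_j\|^2\le\tfrac12\mathbb E\|\nabla_j\|^2+O\big(\tfrac bnG_{\rm cov}^2+\bar\sigma_1^2/\tau\big).$$
Sum (8), and use $\|\nabla\mathcal L_{\mathcal H}(w_N)\|^2\le2LF(w_N)$ for the last iterate. Since $N+1\ge T/(2\tau)$,
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat w)\|^2\lesssim\frac{\tau L\mathcal L_0}T+\frac bnG_{\rm cov}^2+\frac{\bar\sigma_1^2}\tau.$$
Substituting $\tau$ gives (6).

For the variant with $G$ replaced by $C$, use $\Delta_j\le2C$ in both proofs. The term containing $\Delta_j$ is then $O(\bar\sigma_Q^2/\tau)$, and only $\tau\ge\lceil d/k'\rceil$ is needed.

**Communication.** The elements of $\mathcal Y/\sigma$ are integer vectors of $\ell_1$ norm at most $K=\lfloor2C\sqrt k/\sigma+5k\rfloor$. Hence
$$|\mathcal Y|\le2^k\binom{K+k}k\le\Big(2e\Big(6+\frac{2C}{\sigma\sqrt k}\Big)\Big)^k.$$
Every $z_i$, including the malicious ones, has norm $O(d(C+\sigma\sqrt k))$. By Definition 1, so does the vector (1). Each rounded coordinate therefore takes $O(\Lambda+\log k)$ bits. ∎

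### D. Proof of Theorem 2

Use $\ell(w;x)=\frac\mu2\|w-x/\mu\|^2$ with $\|x\|\le C$, the regularizer $r(w)=\frac\mu2\|w\|^2$, and initial model zero. Then $F(\hat w)=\|\mu\hat w-\bar x\|^2/(2\mu)$, where $\bar x$ is the mean honest record. It suffices to bound the squared error of estimating $\bar x$.

*Part 1.* Clients $1,\dots,b$ hold copies of a vector of norm $s=\min\{C,G_{\rm cov}\sqrt{h/b}\}$, the others hold zeros, and everyone follows the protocol. The malicious set may be $\{1,\dots,b\}$ or $\{b+1,\dots,2b\}$. Both instances lie in $\mathcal F$ and produce the same view. Their honest means are $bs/h$ apart, so on one of them the mean squared error is at least $(bs/2h)^2$.

In the remaining parts, malicious clients send fixed messages. Let $\Pi$ be the federator's view. We use two facts.

- Given the federator's randomness, including the shared bits, the probability of a transcript has the form $\prod_{i\in\mathcal H}K_i(\Pi\mid\mathcal D_i)$. This follows by grouping the conditional probabilities of the messages by sender.
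- Let $\phi$ be uniform on $[-s/\sqrt d,s/\sqrt d]^d$. Since the Gaussian maximizes entropy for a given second moment, any estimate with $I(\phi;\hat\phi)\le\mathcal I$ nats satisfies
$$\mathbb E\|\hat\phi-\phi\|^2\ge\frac{2s^2}{\pi e}\,e^{-2\mathcal I/d}.\tag{12}$$

*Part 2.* Take $s=C$ and $j=\min\{\rho,\lfloor\sqrt{d/(n\epsilon)}\rfloor\}\ge1$. Every honest client holds $j$ copies of $\phi$ and $\rho-j$ zeros. Let $\mathbb P_\phi$ be the law of $\Pi$, and let $\mathbb P_\phi^i$ be its law when client $i$'s records are replaced by zeros. The product form and group privacy give
$$\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)=\sum_{i\in\mathcal H}\mathrm{KL}(\mathbb P_\phi\|\mathbb P_\phi^i)\le nj^2\epsilon\le d.$$
Thus $I(\phi;\Pi)\le d$. Since $\bar x=j\phi/\rho$, (12) gives error $\gtrsim j^2C^2/\rho^2$.

*Part 3.* Draw the coordinates of $\phi$ independently with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. This density has Fisher information $4\pi^2$. Given $\phi$, let $X_{il}\in\{\pm1\}$ be independent with mean $\phi_l$. Honest client $i$ holds copies of $c_3GX_i/\sqrt d$, for a small constant $c_3$.

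Fix $\phi$. The $l$-th coordinate of the score of $\Pi$ is
$$\sum_{i\in\mathcal H}\frac{\mathbb E[X_{il}\mid\Pi]-\phi_l}{1-\phi_l^2}.$$
By the product form, the $X_i$ are independent given $\Pi$, so these summands are uncorrelated. By Pinsker's inequality, each has second moment at most $\frac{32}9I(X_{il};\Pi)$. By independence, $\sum_{i,l}I(X_{il};\Pi)\le I(X;\Pi)\le nB\ln2$. Hence the Fisher information matrix $\mathcal J(\phi)$ of $\Pi$ has trace at most $3nB$.

The van Trees inequality [27] and $B\ge d/n$ now give, for every estimate,
$$\mathbb E\|\hat\phi-\phi\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal J(\phi)+4\pi^2d}\ge\frac{d^2}{43nB}.$$
Since $\mathbb E\|\bar X_{\mathcal H}-\phi\|^2\le2d/n$, every estimate of $\bar X_{\mathcal H}$ has error at least $\frac{d^2}{86nB}-\frac{2d}n$.

It remains to restrict to instances in $\mathcal F$. The norm and trace conditions always hold. The matrix $(X_{il}-\phi_l)$ has independent, centered, bounded entries, so its squared operator norm is $O(n+d)$ with probability at least $1-\frac1{4n}$ [28, Theorem 4.4.5]. On this event, the honest covariance has top eigenvalue $O(c_3^2G^2/\min(n,d))$. By (4), this is at most $G_{\rm cov}^2$ for small $c_3$.

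We may project the estimate onto $[-1,1]^d$, so the complementary event contributes at most $d/n$. Some instance in $\mathcal F$ therefore has error at least
$$\frac{c_3^2G^2}d\Big(\frac{d^2}{86nB}-\frac{3d}n\Big)\gtrsim\frac{dG^2}{nB},$$
where we used $B\le d/600$.

*Part 4.* For the first bound, all honest records equal $\phi$, drawn as in (12) with $s=C$. Then $I(\phi;\Pi)\le nB\ln2$, and (12) applies.

For the second bound, take $s=G/2$. One honest client holds zeros and all other honest records equal $\phi$. The honest covariance has trace at most $G^2/(4h)\le G_{\rm cov}^2$, so the instance lies in $\mathcal F$. That client's view carries at most $B'\ln2$ nats about $\phi$, and $\bar x=(1-1/h)\phi$. Applying (12) completes the proof. ∎
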